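# A Spanning-Tree Law for Hypothesis Testing over Arbitrary Networks Under High-Rate Memoryless Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider binary hypothesis testing on a connected network. The nodes observe independent samples, keep no memory from one sample to the next, and inform a sink through an arbitrary interactive protocol. Communication is measured by the entropy of the link transcripts under the null hypothesis. We assume that the log-likelihood ratios have bounded variances and differential entropies bounded from below. We show that the rate per node needed to come within $\delta$ per node of the centralized type-II exponent is the minimum, over spanning trees, of the average of $\frac12\log(\min\{n_v,\delta^{-2}\}/\delta)$, where $n_v$ is the size of the subtree at node $v$. The error is $O(\log^{5/6}(1/\delta))$, uniformly over all networks. Hence interaction, multipath routing and network coding give no first-order gain as $\delta\to0$. The leading term ranges from $\frac12\log\frac1\delta$ on stars and square grids to $\frac32\log\frac1\delta$ on long lines and rings, and a greedy procedure evaluates it for every network.

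## I. INTRODUCTION

Sensors placed along a pipeline, a road or a building rarely have direct links to the device that raises the alarm. Their evidence passes through other sensors, which may combine it with their own. A designer would like to know how much communication such a network needs in order to perform almost as well as a centralized detector, and how the answer depends on its shape.

İnan, Kayaalp, Sayed and Telatar [1] studied this question for nodes linked directly to a fusion center. In their model each sample is quantized on its own, and the rate is limited on average under the null hypothesis. Their bounds show that a gap $\delta$ to the optimal type-II exponent costs $\frac12\log\frac1\delta+O(1)$ nats per node. They proposed peer-to-peer networks as a direction for further study.

The information theoretic literature that follows Ahlswede and Csiszár [2] includes expected-rate constraints on one hop [3] and on several hops [4]. Lossy computation of sums on trees is treated in [5]. These works code over long blocks of samples. In communication complexity, lower bounds that depend on the graph are known for several discrete problems, typically up to logarithmic factors [6].

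The detection literature has concentrated on fixed message alphabets. Trees of bounded height often match the parallel network [7]. The error decays only subexponentially in the number of nodes on one-bit tandems [8] and, under the conditions of [9], on regular trees. Recent work on general graphs [10], [11] quantifies the loss from decentralization when agents exchange beliefs or likelihood ratios, rather than the loss from an entropy constraint.

This work determines the leading term of the high-rate tradeoff in the model of [1] for every connected network, over all interactive protocols.

1. We give a one-pass scheme in which nodes add lattice-quantized scores along a spanning tree and clip the sums.
2. We show that no protocol does better to first order.

A single cut cannot reveal the effect of topology, so the converse adds up contributions from many length scales. Its closest antecedents are the information lower bounds for summing coin flips in a stream [12], [13], which correspond to a line. Our main new tools are a reduction of an arbitrary graph to nested families of long paths, and an entropy decomposition along these families.

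*Notation:* Logarithms are natural. Expectations, variances, entropies and mutual informations are taken under the null hypothesis unless indicated otherwise. Differential entropy is denoted by $h(\cdot)$, and graph distance by $d(\cdot,\cdot)$.

## II. PROBLEM FORMULATION

Let $G$ be a finite connected graph whose vertices are a *sink* $o$ and a set $\mathcal V$ of $m$ *nodes*. Its edges are called *links*. At each time, node $v$ observes a sample $X_v$ with law $P_v$ under $\mathcal H_0$ and $Q_v$ under $\mathcal H_1$, where $P_v\ll Q_v$. Samples are independent across nodes and time. Let $L_v:=\log\frac{dP_v}{dQ_v}(X_v)$ be the log-likelihood ratio (LLR). The centralized type-II exponent is $D:=\sum_v D(P_v\|Q_v)$.

**Assumption 1.** Under $\mathcal H_0$, each $L_v$ has a density, with $\operatorname{Var}(L_v)\le\sigma^2$ and $h(L_v)\ge h_0>-\infty$.

Throughout, $C$ and the constants in $O(\cdot)$ depend only on $\sigma$ and $h_0$.

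A *protocol* acts on the samples of one time instant and has finitely many rounds. In each round a prescribed vertex, possibly the sink, sends a symbol from a countable alphabet over a prescribed incident link. The symbol may depend on the sender's sample, its private randomness and everything it has seen in earlier rounds.

Let $\Pi_e$ be the transcript of link $e$, in both directions, and let $\Pi_{\mathcal F}$ collect the transcripts of a set $\mathcal F$ of links. Write $\partial\mathcal A$ for the links with exactly one end in $\mathcal A$. As usual for protocols [14],

$$\Pr(\Pi=\pi\mid X=x)=g_o(\pi_{\partial o})\prod_{v\in\mathcal V}g_v(x_v,\pi_{\partial v}),\tag{1}$$

where each factor is the probability that the vertex produces its outgoing symbols when given its incoming ones. The *cost* and the *loss* of the protocol are

$$B:=\sum_e H(\Pi_e),\qquad \Delta:=D-D(P_{\Pi_{\partial o}}\|Q_{\Pi_{\partial o}}).$$

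**Definition 1.** The pair $(R,\delta)$ is achievable on $G$ if there are protocols for times $1,2,\dots$, with costs $B^{(1)},B^{(2)},\dots$, and tests based on the sink's transcripts up to time $t$, with type-I and type-II errors $\alpha_t,\beta_t$, such that

- (a) $\frac1t\sum_{\tau\le t}B^{(\tau)}\le mR$ for all $t$;
- (b) $\alpha_t\to0$;
- (c) $\liminf_{t\to\infty}\frac1t\log\frac1{\beta_t}\ge D-m\delta$.

Let $R_G(\delta)$ be the infimum of such $R$.

**Remark 1.** Silence is one of the symbols, so data-dependent schedules are covered. The restriction to one time instant is essential. As noted in [1], nodes with unlimited memory can run their own tests and communicate at vanishing rate.

## III. PERFORMANCE TRADEOFFS ON A GENERAL NETWORK

For a spanning tree $T$ rooted at $o$, let $n_v$ be the number of nodes whose path to $o$ contains $v$, including $v$ itself. Define

$$\Phi_G:=\min_T\sum_{v\in\mathcal V}\log\min\{n_v,\delta^{-2}\},\qquad w_G(\delta):=\frac12\log\frac1\delta+\frac{\Phi_G}{2m}.\tag{2}$$

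**Theorem 1.** *Under Assumption 1, for every connected $G$ and every $0<\delta\le\frac12$,*

$$w_G(\delta)-C\log^{5/6}(1/\delta)\;\le\;R_G(\delta)\;\le\;w_G(\delta)+C.$$

*The upper bound is attained by a deterministic protocol that sends one message on each link of a spanning tree.*

In words, each message must resolve a partial sum of LLRs to within $\sqrt\delta$, over a range of $\sqrt{n_v}$ or $1/\delta$, whichever is smaller.

The minimum in (2) can be evaluated by farthest-first insertion, in the manner of [15]. Start with the tree $\{o\}$. At step $i$, take a vertex farthest from the current tree and attach it by a shortest path, of length $\ell_i$. Stop when the tree spans $G$. Then $\ell_1\ge\ell_2\ge\cdots$ and $\sum_i\ell_i=m$.

**Theorem 2.** *For every connected $G$, every $0<\delta\le\frac12$ and any way of breaking ties,*

$$w_G(\delta)=\frac12\log\frac1\delta+\frac1{2m}\sum_i\ell_i\log\min\{\ell_i,\delta^{-2}\}+O\big(\log^{5/6}(1/\delta)\big).$$

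**Corollary 1.** *Under Assumption 1, as $\delta\to0$, the ratio $R_G(\delta)/\log(1/\delta)$ has the following limits.*

| Network | Limit |
|---|---|
| Star centered at the sink, or square grid, of any size | $1/2$ |
| $s\times n$ grid with $s$ fixed, $n\ge\delta^{-2}$, sink at a corner | $1/2+1/s$ |
| Line or ring with $m=\lceil\delta^{-a}\rceil$, $a>0$ fixed | $(1+\min\{a,2\})/2$ |

*Proof:* On the star every $\ell_i$ is $1$. On the square grid, the far ends of the paths with $\ell_i>x$ are more than $x$ apart. There are thus $O(m/x^2)$ such paths, and $\sum_i\ell_i\log\ell_i=O(m)$. On the strip, $\ell_1=n+s-2$ and the other lengths are less than $s$. A spanning tree of a line or ring consists of at most two paths from $o$, so $\Phi_G=m\log\min\{m,\delta^{-2}\}+O(m)$. ∎

Thus the gap decays as $e^{-2R+o(R)}$ on a star or square grid, but only as $e^{-2R/3+o(R)}$ on a long line, whatever protocol is used. No network is worse than the line to this order.

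## IV. CLIPPED SUMS ON A SPANNING TREE

We prove the upper bound of Theorem 1. Fix a spanning tree, and put $\omega=2\sqrt\delta$, $\bar\sigma=\sigma+1$ and $\gamma=\bar\sigma^2/\delta$.

Each node first applies the lattice quantizer of [1]. It rounds $L_v$ to the nearest multiple of $\omega$ and subtracts a constant, chosen so that the resulting score $S_v$ satisfies

$$E_Q[e^{S_v}]=E[e^{S_v-L_v}]=1.$$

If $L_v=-\infty$, which has probability zero under $\mathcal H_0$, we set $S_v=-\infty$. Hoeffding's lemma gives $E[L_v-S_v]\le\omega^2/8=\delta/2$. Also $\operatorname{Var}(S_v)\le\bar\sigma^2$.

Node $v$ then forms

$$U_v=S_v+\sum_{u\text{ child of }v}V_u,\qquad V_v=\min\{U_v,c_v\},$$

and sends $V_v$ to its parent. Under $\mathcal H_0$, the sum $U_v$ lies in a fixed coset of $\omega\mathbb Z$. The threshold $c_v$ is the smallest point of this coset with $E[(c_v-U_v)^+]\ge\gamma$. Hence

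$$\gamma\le E[c_v-V_v]\le\gamma+\omega.\tag{3}$$

On a line, this is a form of Page's recursion [16]. We bound the effect of clipping by extending Kingman's variance argument [17] to trees.

The overflow $O_v=U_v-V_v$ vanishes unless $V_v=c_v$. Therefore $\operatorname{Cov}(V_v,O_v)=E[c_v-V_v]E[O_v]\ge\gamma E[O_v]$, and

$$\operatorname{Var}(V_v)+2\gamma E[O_v]\le\operatorname{Var}(U_v)\le\bar\sigma^2+\sum_{u\text{ child of }v}\operatorname{Var}(V_u).$$

Summing over subtrees gives $\operatorname{Var}(V_v)\le n_v\bar\sigma^2$ and $\sum_vE[O_v]\le m\bar\sigma^2/(2\gamma)=m\delta/2$. The sum $V$ of the messages reaching the sink thus satisfies

$$E[V]\ge D-m\delta,\qquad \operatorname{Var}(V)\le m\bar\sigma^2,\qquad E_Q[e^V]\le1,\tag{4}$$

where the last bound holds because $V\le\sum_vS_v$.

The sink accepts $\mathcal H_0$ when its total after $t$ instants is at least $t(D-m\delta)-t^{2/3}$. Chebyshev's inequality gives (b), and Markov's inequality gives (c).

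Finally, $(c_v-V_v)/\omega$ is a nonnegative integer. The maximum-entropy bounds for a given mean and a given variance [18] yield

$$H(V_v)\le\min\Big\{1+\log\Big(2+\frac\gamma\omega\Big),\ \frac12\log\Big(2\pi e\Big(\frac{n_v\bar\sigma^2}{\omega^2}+\frac1{12}\Big)\Big)\Big\}\le\frac12\log\frac{\min\{n_v,\delta^{-2}\}}{\delta}+C.$$

Choosing the best tree proves $R_G(\delta)\le w_G(\delta)+C$. ∎

**Remark 2.** Every link carries at most $\frac32\log\frac1\delta+C$ nats. For identical nodes and $\delta<D/m$, (4) also shows that one sample per node gives vanishing type-I error and a type-II error exponentially small in $m$, on every sequence of networks. This contrasts with the fixed-alphabet results of [8], [9].

## V. REDUCING A NETWORK TO THREADS

For the rest of the proofs, set

$$\lambda=\log\frac1\delta,\quad K=\delta^{-2},\quad J=\lfloor\lambda^{1/6}\rfloor,\quad q=J^2,\quad M=\lfloor K^{1/J}\rfloor.$$

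By enlarging the constants we may assume that $\delta$ is small. Then $q\ge25$, $q^{2q^2}\le M$ and $M^J\le K\le M^{J+1}$. Note that $\log M\le2\lambda/J=O(\lambda^{5/6})$.

### A. Quotients and routings

A *quotient* $\mathsf H'$ of a rooted graph $\mathsf H$ is obtained by partitioning the vertices into classes. Two classes are adjacent if some edge joins them, and the root is the class containing the old root. The edges of $\mathsf H$ between two classes are the *members* of the corresponding edge of $\mathsf H'$.

A graph is *$k$-threaded* if its edges are partitioned into *threads*. A thread is a path or cycle of $k$ edges whose $k-1$ interior vertices have degree two and differ from the root. The remaining vertices are *hubs*. A graph with a single vertex is allowed.

Give each node of $G$ unit mass, and add masses when forming quotients. A *routing* chooses a path from every vertex to the root. The load $f_e$ is the mass routed through edge $e$. For $b\ge1$, define

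$$\varphi_b(x)=\log\Big(1+\frac{\min\{x,K\}}b\Big),\qquad W_b(\mathsf H)=\min_{\text{routings}}\sum_e\varphi_b(f_e).$$

We will use

$$\varphi_b(x+y)\le\varphi_b(x)+y/b,\qquad \varphi_b(x)\le\varphi_{b'}(x)+\log(b'/b)\quad(b'\ge b).\tag{5}$$

After opposite flows are cancelled, a routing in $G$ becomes a nonnegative flow with unit supply at every node, and its loads do not increase. A nonnegative concave cost is minimized at an extreme flow, and the extreme flows here are those on spanning trees [19]. Since $\log\min\{n,K\}\le\log b+\varphi_b(n)$, we obtain

$$\Phi_G\le m\log b+W_b(G).\tag{6}$$

Given a farthest-first decomposition of $\mathsf H$, let $\Lambda_{\mathsf H}(x):=\sum_{i:\ell_i>x}\ell_i$.

**Lemma 1.** *Let $\mathsf H$ be a quotient of $G$ and let $a\ge1$ be an integer. There are $k\in[a,aM]$ and a $k$-threaded quotient $\mathsf H'$ of $\mathsf H$, with edge set $\mathcal E'$, such that:*

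*(i) $\Lambda_{\mathsf H}(k)-25m/q\le|\mathcal E'|\le m$.*

*(ii) $W_b(\mathsf H)\le W_b(\mathsf H')+m+36(m/q)\log(1+K)$ for every $b\ge k$.*

*(iii) Any path or cycle in $\mathsf H$ of length at most $a$, whose interior vertices have degree two, can be split into two consecutive parts, neither of which contains two members of the same edge of $\mathsf H'$.*

*Proof:* **Choice of scale.** Consider the $q^2$ disjoint intervals $(r,q^2r]$ with $r=aq^{2s}$, $0\le s<q^2$. For one of them, the farthest-first paths with lengths in that interval have total length at most $m/q^2$. Fix this $r$ and put $k=qr$.

Let $T$ be the tree formed by the root and the paths longer than $r$. Every vertex $v$ has a nearest vertex $\hat v\in T$, at distance at most $r$. The number $p$ of paths in $T$ is at most $2m/(q^2r)$.

Call the point at which a path was attached its *base*. The *height* of a vertex on the path is its distance from the base. This equals its distance from the whole earlier tree.

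**Isolated runs.** On each path of $T$, divide the vertices of positive height into consecutive *runs* of $k+8r+1\le2k$ vertices, with a shorter remainder. Discard the remainder, the first run, and every run within distance $6r$ of the base of a path of $T$.

Vertices beyond the first run have height greater than $12r$. Two such vertices on different paths are therefore more than $12r$ apart. Since each path is a shortest path, a base causes at most two further runs to be discarded. In total, at most $8kp\le16m/q$ vertices are discarded.

Let $p'\le m/k$ be the number of retained runs. They have the following property.

(∗) *Every vertex of $T$ within distance $3r$ of a retained run lies on the path containing that run.*

Indeed, the earlier tree is more than $12r$ away. A vertex of a later path within $3r$ of the run has height at most $3r$, so its base would be within $6r$ of the run.

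**The quotient.** Write a retained run as $z_{-4r},\dots,z_{k+4r}$. Its *cell* is the set of $v$ for which $\hat v$ is in the run. Different cells are disjoint, and none contains the root.

Put $\psi(v)=d(v,z_{-4r})-4r$, so that $\psi(z_i)=i$. For $0\le i\le k$, let *layer* $i$ consist of the vertices of the cell with $\psi=i$.

If $v$ is in a layer, then $\hat v$ has index in $[-r,k+r]$. If moreover $d(u,v)\le r$, then $d(\hat u,\hat v)\le3r$, so (∗) places $\hat u$ in the same run. Thus the cell contains every vertex within distance $r$ of its layers. In particular, for $0<i<k$, all neighbors of layer $i$ lie in layers $i-1$, $i$ and $i+1$.

Form $\mathsf H'$ by merging each layer into one vertex and contracting every edge that does not join two consecutive layers of a cell. Each retained run gives one thread of $k$ edges, and there are no other edges. Thus $|\mathcal E'|=p'k\le m$, and

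$$\Lambda_{\mathsf H}(r)-p'k\le16m/q+9rp'\le25m/q.\tag{7}$$

This proves (i).

**Lifting a routing.** Call $z_0,\dots,z_k$ the *spine* of a run. Deleting the edges and interior vertices of all spines from $T$ leaves a forest with $p'+1$ components. By (7), it has at most $25m/q$ edges.

Whenever two vertices of this forest are within distance $11r$ and are not yet connected, add a shortest path between them. This happens at most $p'$ times. The resulting graph $T^+$ has at most $36m/q$ edges.

Give each vertex $v$ an *anchor*. If $v$ is in a cell, its anchor is $z_i$, where $i$ is $\psi(v)$ clipped to $[0,k]$. Otherwise its anchor is $\hat v$. Anchors are within distance $5r$ of their vertices.

Vertices belonging to hubs have their anchors in the forest. Two such vertices have the same anchor if they share a layer, and anchors within $10r+1$ of each other if they are adjacent. Hence all anchors of one hub lie in one component of $T^+$.

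Given a routing in $\mathsf H'$, send each vertex of $\mathsf H$ first to its anchor. Then follow the route of its class, using spines along threads and $T^+$ across hubs. Removing loops only reduces loads.

The first stage has total load at most $5rm\le bm$. Outside $T^+$, the second stage loads only spine edges, each by the load of its edge in $\mathsf H'$. Every edge of $T^+$ costs at most $\log(1+K)$. Now (5) gives (ii).

**Short paths.** A path or cycle as in (iii) that meets no layer contains no members. If it meets a layer, it lies in that cell and avoids $z_{-4r}$, because $a\le r$.

A shortest path from $z_{-4r}$ must enter it through an end. So along it, $\psi$ increases strictly, stays constant for at most one step, and then decreases strictly. Any of these phases may be empty. Members of the $i$th edge of the thread join the values $i-1$ and $i$. Splitting at a maximum of $\psi$ therefore proves (iii). ∎

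### B. A nested sequence of quotients

Put $G_0=G$. For $1\le j\le J-1$, obtain $G_j$ from $G_{j-1}$ by Lemma 1 with $a=M^{j+1}$. Its threads have length $k_j\in[M^{j+1},M^{j+2}]$. Denote its edge set by $\mathcal E_j$. By Lemma 1(ii) and (5),

$$W_{M^{j+2}}(G_{j-1})\le W_{M^{j+3}}(G_j)+|\mathcal E_j|\log M+O(m\lambda/q).$$

Also $W_{M^{J+2}}(G_{J-1})\le m\log2$. Sum these inequalities, use (6) with $b=M^3$, and absorb the term $j=1$ into the error. This gives

$$\Phi_G\le\log M\sum_{j=2}^{J-1}|\mathcal E_j|+O(m\lambda/J).\tag{8}$$

### C. Proof of Theorem 2

Write $\Lambda=\Lambda_G$ and, for a spanning tree $T$, let $N_T(x)=|\{v:n_v>x\}|$. The sums in Theorem 2 and in (2) are the integrals of $\Lambda$ and $N_T$ against $dx/x$ over $[1,K]$. Both functions are nonincreasing and at most $m$. It therefore suffices to prove

$$\Phi_G=\log M\sum_{j=1}^J\Lambda(M^j)+O(m\lambda/J).\tag{9}$$

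*Lower bound.* Fix $T$, and apply Lemma 1 to $G$ itself with $a=M^{j+1}$. Number the vertices of a thread $0,\dots,k$ from left to right, with edge $i$ joining $i-1$ and $i$. The tree path from a node in the interior first leaves it on the left or on the right.

Let $i_0$ be the first interior class containing a node that leaves on the right, with $i_0=k$ if there is none. Follow the tree paths of that node and of a node in interior class $i_0-1$, when these exist. They show that edge $i$ has a member in $T$ with subtree size at least $|i-i_0|$, for every $i\ne i_0$.

So all but $2M^j+1$ edges of each thread contribute to $N_T(M^j)$, and

$$N_T(M^j)\ge\Lambda(M^{j+2})-25m/q-3m/M.$$

Summing over $j$ gives one direction of (9).

*Upper bound.* Let $T_j$ consist of the sink and the farthest-first paths longer than $M^j$. Every node is within $M^j$ of $T_j$.

For $j<J$, group the nodes of $T_j$ by depth modulo $M^{j+2}$, and call the nodes of the smallest class *centers*. There are at most $m/M^{j+2}$ centers. Every vertex of $T_j$ reaches a center or the sink in at most $M^{j+2}$ steps along $T_j$. Join each center to $T_{j+1}$ by a shortest path. Over all $j$, these connectors use at most $Jm/M$ links.

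Route each node first to $T_1$. For $j=1,\dots,J-1$, continue along $T_j$ to a center or the sink, and from there to $T_{j+1}$. Finish along $T_J$.

Let $f^{(0)}$ be the load of the first stage and $f^{(j)}$ that of the stage along $T_j$. For $j<J$, its total is at most $mM^{j+2}$. Consider a link outside the connectors that belongs to exactly $i$ of the trees $T_1,\dots,T_J$. If $i<J$, then by (5) its cost under $\varphi_{M^2}$ is at most

$$i\log M+\sum_{j\le i}f_e^{(j)}/M^{j+2}.$$

If $i=J$, its cost is at most $J\log M$. Hence

$$W_{M^2}(G)\le\log M\sum_{j=1}^J\Lambda(M^j)+Jm+\frac{Jm}M\log(1+K),$$

and (6) completes the proof. ∎

## VI. A LOWER BOUND FOR ALL PROTOCOLS

A set of $n$ nodes acting as one could quantize its total LLR with step $2\sqrt{n\delta}$. This would lose at most $n\delta/2$ and cost at most $\frac12\lambda+O(1)$ nats. A single cut therefore cannot account for $\Phi_G$. We show instead that each $G_j$ forces the links to carry a different digit of the partial sums.

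Fix a protocol with finite cost $B$ and loss $\Delta$.

### A. Scores of sets of nodes

For $\mathcal A\subseteq\mathcal V$, define

$$L_{\mathcal A}=\sum_{v\in\mathcal A}L_v,\qquad Y_{\mathcal A}=-\log E[e^{-L_{\mathcal A}}\mid\Pi_{\partial\mathcal A}],\qquad \Delta(\mathcal A)=E[L_{\mathcal A}-Y_{\mathcal A}].$$

The score $Y_{\mathcal A}$ is integrable, since $E[e^{-Y_{\mathcal A}}]\le1$ and $Y_{\mathcal A}\le E[L_{\mathcal A}\mid\Pi_{\partial\mathcal A}]$. By change of measure, the LLR of $\Pi_{\partial o}$ is at most $Y_{\mathcal V}$. Thus $\Delta(\mathcal V)\le\Delta$.

**Lemma 2.** *Let $\mathcal A_1,\dots,\mathcal A_s$ be disjoint subsets of $\mathcal A$, where $s\ge0$, and put*

$$Z=Y_{\mathcal A}-\sum_iY_{\mathcal A_i}-L_{\mathcal A\setminus\cup_i\mathcal A_i}.$$

*Then $E[e^Z]=1$. Consequently*

$$\sum_i\Delta(\mathcal A_i)\le\Delta(\mathcal A),\qquad E|Z|\le1+\Delta(\mathcal A)-\sum_i\Delta(\mathcal A_i).$$

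*Proof:* Condition on the samples outside $\cup_i\mathcal A_i$ and on all links that are not internal to one of the $\mathcal A_i$. These links include $\partial\mathcal A$. By (1), the samples in different $\mathcal A_i$ become independent, and the law of those in $\mathcal A_i$ depends only on $\Pi_{\partial\mathcal A_i}$.

The conditional expectation of $e^{Y_{\mathcal A}-L_{\mathcal A}}$ is therefore $e^Z$, while its unconditional expectation is $1$. The two inequalities follow from $E[Z]\le0$ and $|z|\le e^z-z$. ∎

For a single node, $Z_v=Y_{\{v\}}-L_v$ satisfies $E[\rho(Z_v)]=\Delta(\{v\})$, where $\rho(z)=e^z-1-z$. We use the maximum-entropy argument of [1]. Since $\rho(z)\ge\min\{z^2,|z|\}/e$, we have $\int e^{-\rho(z)/\delta}dz\le9\sqrt\delta$. Gibbs' inequality then gives $h(Z_v)\le\Delta(\{v\})/\delta+\log(9\sqrt\delta)$. By independence of the samples and Lemma 2,

$$H(\Pi)\ge\sum_vI(L_v;Y_{\{v\}})\ge\sum_v\big(h_0-h(Z_v)\big)\ge\frac{m\lambda}2-\frac\Delta\delta-O(m).\tag{10}$$

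### B. Dividing the cost among scales

Each vertex of $G_j$ is a set of vertices of $G$. Each edge $e\in\mathcal E_j$ is a set of links, with joint transcript $\Pi_e$. These sets are disjoint, so $\sum_{e\in\mathcal E_j}H(\Pi_e)\le B$.

Number the edges along each thread. For any $n$, the edges in some residue class modulo $n$ have total entropy at most $B/n$. Choose such classes $\mathcal M_j$ for $n=M^j$ and $\mathcal M'_j$ for $n=M^{j-1}$.

Let $F_j$ consist of the transcripts on $\mathcal M_j$ and on $\mathcal M_i\cup\mathcal M'_i$ for all $i>j$. Then $F_{j-1}$ includes $F_j$ and the transcripts on $\mathcal M'_j$, and

$$H(F_j)\le4B/M^j.\tag{11}$$

A *segment* of $G_j$ consists of the $M^j$ edges after one edge of $\mathcal M_j$, up to and including the next one on the same thread. At most $2M^j$ edges per thread lie in no segment. There are thus at most $2m/M$ such edges in $G_j$.

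By (1), once the transcripts on $\mathcal M_j$ are given, the segments and the rest of the network are mutually independent. Revealing further individual links preserves this product structure. Hence *different segments of $G_j$ are independent given $F_j$*.

Call an edge of $G_1$ *good* if it lies in a segment. For $j\ge2$, call an edge of $G_j$ good if it lies in a segment, and its members in $G_{j-1}$ are good and lie in distinct segments.

By Lemma 1(iii), on each thread of $G_{j-1}$ at most one segment contains two members of the same edge. Such segments contain at most $m/M$ edges in total. Each edge is a member of at most one edge at the next level. By induction, at most $3jm/M$ edges of $G_j$ are not good.

**Lemma 3.** *Let $I_j:=\sum_{e\in\mathcal E_j\text{ good}}I(\Pi_e;F_{j-1}\mid F_j)$. Then*

$$B\ge H(\Pi)-\frac{4B}M+\sum_{j=2}^{J-1}I_j.$$

*Proof:* Let $B_j$ be the sum of the entropies of the individual links contained in good edges of $G_j$. Put

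$$A_j=\sum_{e\in\mathcal E_j\text{ good}}H(\Pi_e\mid F_j)\le B_j.$$

For a good $e\in\mathcal E_j$ with $j\ge2$, conditional independence of its members gives

$$H(\Pi_e\mid F_j)=I(\Pi_e;F_{j-1}\mid F_j)+\sum_{e'\text{ member of }e}H(\Pi_{e'}\mid F_{j-1}).$$

The good edges of $G_{j-1}$ that are not members of good edges contribute at most $B_{j-1}-B_j$ to $A_{j-1}$. Summing over $e$ therefore yields

$$B_{j-1}-A_{j-1}\ge I_j+B_j-A_j.$$

Hence $B_1-A_1\ge\sum_jI_j$. Finally, $H(\Pi)\le H(F_1)+A_1+(B-B_1)$, and (11) applies. ∎

### C. The contribution of one scale

**Lemma 4.** *For $2\le j\le J-1$,*

$$I_j\ge\frac12|\mathcal E_j|\log M-\frac{4B}q-\frac{2\Delta}\delta-O\Big(m\log J+\frac mq\log M\Big).$$

*Proof:* Put

$$N=M^j,\qquad n=M^{j-1},\qquad \nu=\lfloor N/q\rfloor,\qquad \kappa=\lfloor\sqrt{\nu/n}\rfloor.$$

Then $\log\kappa=\frac12\log M-O(\log J)$. Since $j\le J-1$, both $\sqrt n$ and $\nu/\sqrt n$ are at most $1/\delta$. We repeatedly use

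$$H(U)\le1+E|U-c|\tag{12}$$

for an integer-valued $U$ and a real constant $c$. This follows from Gibbs' inequality and $\sum_{u\in\mathbb Z}e^{-|u-c|}\le e$.

Number the edges of each segment $1,\dots,N$, and give the preceding edge of $\mathcal M_j$ the number $0$. Let $\mathcal A_i$ be the set of nodes between edges $0$ and $i$, and put $Y_i=Y_{\mathcal A_i}$, with $Y_0=0$. The score $Y_i$ is a function of the transcripts on these two edges.

For $i'\le i$, let $L_{i',i}$ and $\mu_{i',i}$ be the total LLR and the size of $\mathcal A_i\setminus\mathcal A_{i'}$. Put $\Delta_{i',i}=\Delta(\mathcal A_i)-\Delta(\mathcal A_{i'})$. Lemma 2 gives $\Delta_{i',i}\ge0$ and

$$E|Y_i-Y_{i'}-L_{i',i}|\le1+\Delta_{i',i}.\tag{13}$$

In what follows, sums over $i$ run over all segments. Their node sets are disjoint, so $\sum_i\mu_{i-1,i}\le m$ and, by Lemma 2, $\sum_i\Delta_{i-1,i}\le\Delta$.

Define the *digit*

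$$\Gamma_i=\lfloor Y_i/\sqrt n\rfloor\bmod\kappa.$$

It is determined by $F_j$ and the transcript of edge $i$. By data processing, and the bound on the number of edges that are not good,

$$I_j\ge\sum_iH(\Gamma_i\mid F_j)-\sum_iH(\Gamma_i\mid F_{j-1})-\frac{3Jm}M\log\kappa.\tag{14}$$

**The digits are nearly determined by $F_{j-1}$.** Let $i'\le i$ be the last index that is $0$ or belongs to $\mathcal M'_j$. Then $i-i'<n$, and $F_{j-1}$ determines $Y_{i'}$. Apply (12) and (13) to $\lfloor Y_i/\sqrt n\rfloor-\lfloor Y_{i'}/\sqrt n\rfloor$, with $c=E[L_{i',i}]/\sqrt n$. This gives

$$H(\Gamma_i\mid F_{j-1})\le2+\frac{1+\Delta_{i',i}+\sigma\sqrt{\mu_{i',i}}}{\sqrt n}.$$

Each index lies in at most $n$ of the intervals $(i',i]$. Using $\sqrt x\le1+x$, we obtain

$$\sum_iH(\Gamma_i\mid F_{j-1})\le O(m)+\sqrt n\,\Delta\le O(m)+\Delta/\delta.\tag{15}$$

**Digits of true sums have nearly full entropy.** Suppose that $L_v$ falls in an interval of length $\epsilon\le1$ with probability $p\ge\frac12$. Then

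$$h(L_v)\le\log2+p\log\epsilon+\frac{1-p}2\log\frac{2\pi e\sigma^2}{1-p}\le\frac12\log\epsilon+O(1).$$

So for some $\epsilon=\epsilon(\sigma,h_0)>0$, every interval of length $\epsilon$ has probability at most $\frac12$. Under this condition, the Kolmogorov–Rogozin inequality [20] states that a sum of $\nu$ independent terms falls in any interval of length $\epsilon$ with probability $O(\nu^{-1/2})$.

Let $S$ be a sum of $\nu$ of the LLRs plus any constant. Each value of $\lfloor S/\sqrt n\rfloor$ then has probability $O(1/\kappa)$, so its entropy is at least $\log\kappa-O(1)$. On the other hand, $H(\lfloor S/(\kappa\sqrt n)\rfloor)=O(1)$ by (12). Thus $\lfloor S/\sqrt n\rfloor\bmod\kappa$ has entropy at least $\log\kappa-O(1)$.

For $\nu<i\le N$, define $\Gamma_i^*=\lfloor L_{i-\nu,i}/\sqrt n\rfloor\bmod\kappa$. This sum has at least $\nu$ terms. Conditioning on all but $\nu$ of them shows that

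$$H(\Gamma_i^*)\ge\log\kappa-O(1).\tag{16}$$

**The protocol's digits inherit this entropy.** For $\nu<i\le N$, let

$$U_i=\lfloor Y_i/\sqrt n\rfloor-\lfloor Y_{i-\nu}/\sqrt n\rfloor-\lfloor L_{i-\nu,i}/\sqrt n\rfloor.$$

Then $\Gamma_i^*\equiv\Gamma_i-\Gamma_{i-\nu}-U_i\pmod\kappa$. By (12) and (13),

$$\sum_iH(U_i)\le O(m)+\nu\Delta/\sqrt n\le O(m)+\Delta/\delta.$$

Fix a residue of $i$ modulo $\nu$. The corresponding variables $\Gamma_i^*$, over all segments, involve disjoint sets of nodes and are independent. With all sums restricted to this residue,

$$\sum_iH(\Gamma_i^*)\le H(F_j)+\sum_iH(\Gamma_i\mid F_j)+\sum_iH(U_i).$$

Add these inequalities over the $\nu$ residues. By (11), $\nu H(F_j)\le4B/q$. There are at least $|\mathcal E_j|-2m/M-m/q$ indices with $i>\nu$. Hence (16) yields

$$\sum_iH(\Gamma_i\mid F_j)\ge\Big(|\mathcal E_j|-\frac{2m}M-\frac mq\Big)\log\kappa-\frac{4B}q-\frac\Delta\delta-O(m).$$

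Substituting this and (15) into (14) proves the lemma. ∎

### D. Completing the proof of Theorem 1

Combine (10) with Lemmas 3 and 4, and then apply (8). Since $q=J^2$ and $J\log J=O(\lambda/J)$, every protocol satisfies

$$\Big(1+\frac5J\Big)B+\frac{2J}\delta\,\Delta\ \ge\ m\,w_G(\delta)-O(m\lambda/J).\tag{17}$$

Let $(R,\delta)$ be achievable, with losses $\Delta^{(1)},\Delta^{(2)},\dots$. Independence over time and data processing give

$$\sum_{\tau\le t}\big(D-\Delta^{(\tau)}\big)\ge(1-\alpha_t)\log\frac1{\beta_t}-\log2.$$

Thus $\limsup_t\frac1t\sum_{\tau\le t}\Delta^{(\tau)}\le m\delta$. Averaging (17) over time, we find

$$(1+5/J)R+2J\ge w_G(\delta)-O(\lambda/J).$$

As $w_G(\delta)\le\frac32\lambda$, it follows that $R\ge w_G(\delta)-O(\lambda^{5/6})$. ∎

**Remark 3.** Inequality (17) is linear in cost and loss, so it can be applied conditionally and then averaged. By the chain rule for divergence, the lower bound therefore persists with common randomness, and when the sink adapts its messages to its earlier transcripts. It also persists when the sink has an independent sample of its own, whose divergence is then added to $D$. Any peer can thus play the role of the sink.

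## VII. CONCLUSION AND DISCUSSION

For independent observations satisfying Assumption 1, we have found the leading term of the communication needed for nearly optimal memoryless detection on every connected network. It has two parts. The first, $\frac12\log\frac1\delta$ per node, is the quantization cost found in [1]. The second, $\Phi_G/(2m)$, is the cost of carrying the higher digits of partial sums. By Theorem 2, it matters only when a positive fraction of the nodes lie on long farthest-first paths. Clipping keeps it below $\log\frac1\delta$, however large the network is.

The upper bound holds with an additive constant at every $\delta$. The lower bound is informative only for small $\delta$, and we do not know whether its error can also be made constant.

The proof uses the facts that links are point-to-point and that every node has an informative observation. With broadcast links or many pure relays, a different graph quantity may be needed. Dependent observations would require a new argument, since Lemma 2 relies on independence.
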